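# Efficient Network Experiments Pay a Quadratic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized experiment on a network, the precision of a causal estimate depends on how well the design fits the network. Efficient general-purpose designs exist, but it has been unknown whether the minimax rate of a given network can be attained efficiently. We show that it cannot, and we determine the loss. On networks of $n$ units with minimax risk at most $n^{-\gamma}$, the best exponent attainable by a polynomial-time design is exactly $\max\{0,2\gamma-1\}$, unless $\mathrm{NP}=\mathrm{RP}$. This holds for both the global and the direct treatment effect, even if the estimator has unlimited computation. The minimax risk itself is NP-hard to approximate within $n^{1/2-\varepsilon}$, and the exponent $1/2$ is tight. For $\gamma<1/2$, a standard assumption in parameterized complexity implies that no efficient design is even consistent.

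## 1 Introduction

Randomized experiments are the standard way to learn what an intervention does. On social platforms and in marketplaces, the treatment of one unit often changes the outcomes of its neighbors. The outcomes of interest are then observed only when entire neighborhoods receive the right treatments, and observing one such outcome can rule out many others. The experimenter must choose a *design*, a distribution over treatment assignments, that reveals a representative sample of them.

Most designs are built for one effect. Cluster randomization targets the effect of treating everyone (Ugander et al., 2013; Ugander & Yin, 2023), and colorings target the direct effect of treatment (Jagadeesan et al., 2020). Kandiros et al. (2024) gave a single efficient design for a broad family of effects. They asked what the optimal rate is for a given effect and network, and left open whether their design attains it. Kandiros et al. (2026) formalized the optimal rate as a minimax risk and bounded it from above and below.

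The minimax risk ranges over all distributions on an exponentially large set of assignments. To our knowledge, it has remained open whether the resulting rate can be computed, or attained by a design that can be sampled in polynomial time.

We answer both questions. Call $n$ times the mean squared error the *design effect*, which is of constant order when there is no interference. If the optimal design effect of a network is $r$, known techniques give an efficient design with design effect $O(r^2)$. We prove that this square is unavoidable.

**Main contributions** We determine the exact exponent that efficient designs can guarantee as a function of the minimax exponent (Theorem 1), with a version for sparse networks (Corollary 1). We show that $n^{-1/2}$ is the threshold on the minimax risk for efficient consistent estimation (Theorem 2). The results follow from one reduction, which turns a solution of a constraint problem into a design with pairwise independent samples. They rest only on worst-case complexity assumptions.

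## 2 Estimating effects under interference

Let $G$ be a graph on $n$ units, and let $N[i]$ consist of unit $i$ and its neighbors. The experimenter draws one assignment $z\in\{0,1\}^n$ and observes every unit's outcome.

A *contrastive effect* specifies, for each unit $i$, two distinct treatment patterns $\sigma_{i,0},\sigma_{i,1}\in\{0,1\}^{N[i]}$. We call the pair $e=(i,s)$ an *exposure*, and say that $z$ *observes* it if $z$ agrees with $\sigma_{i,s}$ on $N[i]$.

**Assumption 1** (Neighborhood interference and bounded second moment). *The outcome of unit $i$ is a fixed function of the treatments in $N[i]$. Its values $y_{i,s}$ at the patterns $\sigma_{i,s}$ satisfy $\sum_{i,s}y_{i,s}^2\le 2n$.*

We absorb signs by writing $\theta_{(i,1)}=y_{i,1}$ and $\theta_{(i,0)}=-y_{i,0}$. The effect is then
$$
\tau=\frac1n\sum_{i=1}^n(y_{i,1}-y_{i,0})=\frac1n\sum_e\theta_e .
$$
Outcomes at other patterns play no role. Our estimators ignore them, and our lower bounds set them to zero.

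### 2.1 Minimax risk and efficient designs

An estimator $\hat\tau$ may use the network, the assignment, the observed outcomes and the random choices of the design. Access to the random choices does not lower the optimal risk, since they can be averaged out. For a design $\mathcal D$, let
$$
R(G,\mathcal D)=\inf_{\hat\tau}\ \sup_{\text{outcomes}}\ \mathbb E_{\mathcal D}(\hat\tau-\tau)^2,
\qquad
R^*(G)=\inf_{\mathcal D}R(G,\mathcal D).
$$

**Definition 1.** *An efficient design is a randomized polynomial-time algorithm that maps $G$ to an assignment. We write $\mathcal D_G$ for its output distribution.*

Our lower bounds place no restriction on the estimator. Our upper bounds use *re-weighting* estimators
$$
\hat\tau=\frac1n\sum_e\omega_e\theta_e, \tag{1}
$$
where the random weight $\omega_e$ is zero unless $e$ is observed.

### 2.2 Global and direct effects

Two effects have received the most attention. For the *global effect*, $\sigma_{i,s}$ gives treatment $s$ to all of $N[i]$. For the *direct effect*, $\sigma_{i,0}$ treats no one and $\sigma_{i,1}$ treats only $i$. All our hardness results hold for each of the two.

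## 3 Related work

We use the exposure framework of Aronow & Samii (2017). The Conflict Graph Design of Kandiros et al. (2024) has risk $O(\lambda/n)$, where $\lambda$ is the largest eigenvalue of a graph recording which outcomes cannot be observed together. Kandiros et al. (2026) show that the minimax risk is a function of the conflict graph, and bound it in terms of that graph's connectivity. Proposition 1 below is a simple result of this kind, which we do not claim as new. Karwa & Airoldi (2026) develop a minimax theory for bounded outcomes by viewing interference as constrained sampling.

Without interference, optimizing the covariance of a balancing design is NP-hard (Zhang, 2022). Polynomial gaps between statistical and efficient rates are often derived from average-case assumptions such as planted clique (Berthet & Rigollet, 2013). In those results the hard step is analyzing the data. Here it is collecting them.

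Our reduction draws on several earlier ideas. Feige & Kilian (1998) randomize a proof to turn one independent set into a covering by many. We need the stronger property of small variance for every outcome vector, and obtain it from the bilinear key-sharing scheme of Blom (1984). Decoding low-rank matrices into short lists of labels appears in Khot & Saket (2014). The hard problems that we reduce from are due to Barto & Kozik (2022) and Guruswami et al. (2024).

## 4 Optimal rates under efficient design

**What can be attained** We first record how close an efficient design can come to the minimax risk.

**Definition 2.** *Two exposures conflict if their patterns disagree on some unit. The degree of an exposure is the number of exposures that it conflicts with. Let $d(G)$ be the least integer $d\ge1$ such that at most $d$ exposures have degree greater than $d$.*

**Proposition 1.** *There is an efficient design such that, for every network and contrastive effect, with $d=d(G)$,*
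$$
\frac{\sqrt{d/2}}{n}\le R^*(G)\le R(G,\mathcal D_G)\le\frac{20d}{n}.
$$
*In particular, $nR(G,\mathcal D_G)\le 40\,(nR^*(G))^2$.*

All proofs are in the Appendix. For $\gamma\in(0,1)$, define
$$
\mathcal N_\gamma=\{G:R^*(G)\le n^{-\gamma}\},\qquad \beta(\gamma)=\max\{0,2\gamma-1\}.
$$
The zero estimator has risk at most $4$. Proposition 1 therefore gives an efficient design with risk $O(n^{-\beta(\gamma)})$ on $\mathcal N_\gamma$.

**What cannot be attained** Our main result is that this exponent is optimal for every $\gamma$.

**Theorem 1.** *Fix the global or the direct effect. Let $\gamma\in(0,1)$, $\beta=\beta(\gamma)$ and $0<\varepsilon<\gamma-\beta$.*

*(a) It is NP-hard to distinguish networks with $R^*(G)\le n^{-\gamma}$ from networks with $R^*(G)\ge n^{-\beta-\varepsilon}$.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no efficient design has $R(G,\mathcal D_G)=O(n^{-\beta-\varepsilon})$ uniformly over $\mathcal N_\gamma$.*

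*Both statements remain true for bipartite networks, and when outcomes are restricted to $[-1,1]$.*

Taking $\gamma=1/2$ shows that $R^*(G)$ is NP-hard to approximate within $n^{1/2-\varepsilon}$. Since $d(G)\le2n$, Proposition 1 approximates it within $40\sqrt n$. Thus, unless $\mathrm P=\mathrm{NP}$, no efficiently computable graph parameter improves on $d(G)$ by a polynomial factor in the worst case. This includes eigenvalues and polynomial-size semidefinite relaxations.

Rates are often stated in terms of the maximum degree $\Delta\ge1$ of $G$. Let $\mu=2$ for the global effect and $\mu=1$ for the direct effect. Every exposure has degree $O(\Delta^\mu)$, so risk $O(\Delta^\mu/n)$ is efficiently attainable on all networks. This cannot be improved even on networks that admit a far better design.

**Corollary 1.** *Let $\varepsilon,\delta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient design has risk $O(\Delta^{\mu-\varepsilon}/n)$ uniformly over networks with $\Delta\le n^\delta$ and $R^*(G)\le\Delta^{\mu/2+\varepsilon}/n$.*

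**Consistency** For $\gamma<1/2$, Theorem 1 rules out every polynomial rate. To rule out slower rates, we use a randomized form of $\mathrm{FPT}\ne\mathrm W[1]$.

**Assumption 2.** *There is no constant $c$ such that, for every $k$, the existence of a $k$-clique in an $N$-vertex graph can be decided by a randomized algorithm in time $O_k(N^c)$.*

**Theorem 2.** *Fix the global or the direct effect, and let $\gamma\in(0,1/2)$. Under Assumption 2, no efficient design has $R(G,\mathcal D_G)\to0$ uniformly over $G\in\mathcal N_\gamma$ as $n\to\infty$.*

By Proposition 1, efficient consistent estimation is possible whenever $R^*(G)=o(n^{-1/2})$. The threshold exponent is therefore exactly $1/2$.

## 5 Hiding a constraint problem in a network

A *constraint problem* $\Pi$ has a set of variables $X$, an alphabet $\Sigma$, and a relation $\Phi_{xx'}\subseteq\Sigma^2$ for each ordered pair of variables. Unconstrained pairs, including $x=x'$, have $\Phi_{xx'}=\Sigma^2$.

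The problem is *satisfiable* if some $\chi:X\to\Sigma$ has $(\chi(x),\chi(x'))\in\Phi_{xx'}$ for all $x,x'$. It is *$r$-list satisfiable* if there are lists $\Lambda(x)\subseteq\Sigma$ of size at most $r$ such that $\Lambda(x)\times\Lambda(x')$ meets $\Phi_{xx'}$ for all $x,x'$.

We represent each variable by large groups of units, so that an accurate experiment must observe every group. If each unit simply carried a label, a solution would always select the same units, and their outcomes could be unrepresentative. We therefore let labels appear only in bilinear comparisons between units. One solution then yields many samples, while any sample that meets all groups yields a matrix of low rank.

**Groups and codes** Fix an integer $t\ge1$ and put $L=2t+2$. For each variable, create $L+1$ *left* groups and $L+1$ *right* groups. Let $A$ and $B$ be the sets of left and right groups, each of size $m=(L+1)|X|$. Write $x(g)$ for the variable of group $g$.

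Choose a prime
$$
p>P:=m^{2(L+1)}|\Sigma|^{2(L+1)^2}.
$$
Since $m\ge L+1\ge5$, we have $p>16m^2$ and $p>|\Sigma|^2$. Each group $g$ encodes each label $a$ by an element $f_g(a)\in\mathbb F_p$. For $g\in A$ and $h\in B$, the *allowed differences* are
$$
S_{gh}=\{f_g(a)-f_h(a'):(a,a')\in\Phi_{x(g)x(h)}\}.
$$

**Lemma 1.** *For fixed $t$, codes $f_g(a)$ with the following property can be computed in time polynomial in $p$. If some $M\in\mathbb F_p^{A\times B}$ has rank at most $L$ and $M_{gh}\in S_{gh}$ for all $g,h$, then $\Pi$ is $2L$-list satisfiable.*

**Units** Use these codes, and let
$$
V=\{v\in\mathbb F_p^{t+1}:v_0=1\},\qquad q=|V|=p^t,\qquad K=mp .
$$
Each group $g$ consists of $q$ *clusters* $(g,v)$, with $v\in V$. Each cluster consists of $pq$ *cells* $(g,v,w)$, with $w\in\mathbb F_p^{t+1}$. Each cell contains $K$ *primary units*. A group thus has $b=mp^2q^2$ units.

A unit in a left cell $(g,v,w)$ *clashes* with a unit in a right cell $(h,v',w')$ if
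$$
\langle w,v'\rangle-\langle w',v\rangle\notin S_{gh}. \tag{2}
$$

**Edges** For the direct effect, join two primary units exactly when they clash.

For the global effect, instead add one *hub* for every left cluster $(g,v)$, right cluster $(h,v')$ and pair $\alpha,\alpha'\in\mathbb F_p$ with $\alpha-\alpha'\notin S_{gh}$. Join the hub to:

- all units in cells $(g,v,w)$ with $\langle w,v'\rangle=\alpha$;
- all units in cells $(h,v',w')$ with $\langle w',v\rangle=\alpha'$.

Clashing units then share a hub. There are at most $m^2p^2q^2=mb$ hubs. They are units of the network, and their outcomes count toward $\tau$.

In either case, let $G$ be the disjoint union of $\ell=p^j$ copies of this bipartite graph, for an integer $j\ge0$. Its size satisfies
$$
2mb\ell\le n\le3mb\ell,\qquad p^{2t+j}\le n\le p^{2t+j+3}. \tag{3}
$$

**Lemma 2.** *If $\Pi$ is satisfiable, then $R^*(G)\le p^{t+3}/n$. This bound is achieved with an unbiased estimator of the form (1).*

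For the converse, associate with each group $g$ in each copy a set $J_g$ of $b$ exposures. For right groups under the global effect, let $J_g=\{(u,0):u\in g\}$. In all other cases, let $J_g=\{(u,1):u\in g\}$.

An assignment *misses* $J_g$ if it observes none of its elements. It is *complete* if, in some copy, it misses no $J_g$. Completeness can be checked in polynomial time.

**Lemma 3.** *(a) If $R(G,\mathcal D)\le 1/(18m^2\ell)$, and in particular if $R(G,\mathcal D)\le p^{2t}/n$, then $\mathcal D$ draws a complete assignment with probability at least $1/2$. This holds even when the risk is taken only over outcomes in $[-1,1]$.*

*(b) If a complete assignment exists, then $\Pi$ is $2L$-list satisfiable.*

The design effect is thus at most $p^{t+3}$ when $\Pi$ is satisfiable, and at least $p^{2t}$ when $\Pi$ is not $2L$-list satisfiable. For large $t$, this is the quadratic gap.

## 6 Discussion

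We have determined, up to arbitrarily small polynomial factors, the risk that efficient network experiments can guarantee in terms of the minimax risk. General-purpose designs built on the conflict graph are optimal in this sense. A design that improves on the quadratic guarantee must use additional structure in the network or the outcomes.

Several questions remain. Our networks are worst-case constructions, so the results do not show that the gap occurs in typical applications. Their degree can be an arbitrarily small power of $n$, but we do not know whether the full quadratic gap persists at constant degree. We also consider a single assignment under arbitrary neighborhood interference. Repeated experiments and restricted outcome models may behave differently.

## References

Aronow, P. M. and Samii, C. Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics*, 2017.

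Barto, L. and Kozik, M. Combinatorial gap theorem and reductions between promise CSPs. In *SODA*, 2022.

Berthet, Q. and Rigollet, P. Complexity theoretic lower bounds for sparse principal component detection. In *COLT*, 2013.

Blom, R. An optimal class of symmetric key generation systems. In *EUROCRYPT*, 1984.

Feige, U. and Kilian, J. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 1998.

Guruswami, V., Ren, X., and Sandeep, S. Baby PIH: Parameterized inapproximability of Min CSP. In *CCC*, 2024.

Jagadeesan, R., Pillai, N. S., and Volfovsky, A. Designs for estimating the treatment effect in networks with interference. *Annals of Statistics*, 2020.

Kandiros, V., Pipis, C., Daskalakis, C., and Harshaw, C. The Conflict Graph Design: Estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908, 2024.

Kandiros, V., Harshaw, C., and Sävje, F. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

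Karwa, V. and Airoldi, E. M. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

Khot, S. and Saket, R. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. In *FOCS*, 2014.

Ugander, J., Karrer, B., Backstrom, L., and Kleinberg, J. Graph cluster randomization: Network exposure to multiple universes. In *KDD*, 2013.

Ugander, J. and Yin, H. Randomized graph cluster randomization. *Journal of Causal Inference*, 2023.

Zhang, P. Hardness results for minimizing the covariance of randomly signed sum of vectors. arXiv preprint, 2022.

# Appendix

## A Proofs

### A.1 Efficient designs

**Proof of Proposition 1.** *Lower bound.* Fix a design $\mathcal D$ and let $r=nR(G,\mathcal D)$. For a nonempty set $J$ of exposures, consider the two outcome vectors $\theta=\pm\sqrt{2n/|J|}\,\mathbf 1_J$. Their effects are $\pm\sqrt{2|J|/n}$, and they produce the same data whenever $J$ is missed. Averaging the two risks gives
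$$
\Pr(J\text{ is missed})\le\frac{r}{2|J|}. \tag{4}
$$
The exposures $(i,0)$ and $(i,1)$ are never observed together, so one of them is missed with probability at least $1/2$. Hence $r\ge1$.

If $e$ is observed, then the set of exposures conflicting with $e$ is missed. By (4), an exposure of degree greater than $2r^2$ is observed with probability less than $1/(4r)$.

Suppose that some set $J$ consists of $\lfloor r\rfloor+1\le2r$ such exposures. By a union bound, $J$ is missed with probability greater than $1/2$. This contradicts (4), since $|J|>r$. So at most $\lfloor r\rfloor$ exposures have degree greater than $2r^2$, and $d(G)\le\lfloor2r^2\rfloor$. Taking the infimum over designs proves the lower bound.

*Upper bound.* We use a simplified Conflict Graph Design (Kandiros et al., 2024). Discard the at most $d$ exposures of degree greater than $d$, and give them weight zero. Let $d_e\le d$ be the degree of $e$ among those that remain.

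Let $\rho$ be the power of two in $(1/(4d),1/(2d)]$. Propose each remaining exposure independently with probability $\rho$, and accept a proposal if no conflicting exposure was proposed. The accepted patterns agree wherever they overlap, so they extend to an assignment. Set
$$
\omega_e=\frac{\mathbf 1\{e\text{ is accepted}\}}{\rho(1-\rho)^{d_e}},
$$
which has mean one. The covariances are bounded as follows.

- Since $(1-\rho)^{d_e}\ge1-\rho d\ge1/2$, we have $\operatorname{Var}\omega_e\le2/\rho\le8d$.
- Conflicting exposures have covariance $-1$.
- Distinct nonconflicting exposures with $c$ common neighbors in the remaining conflict graph have covariance $(1-\rho)^{-c}-1\in[0,2\rho c]$.

For fixed $e$, the counts $c$ sum to at most $d^2$. Every absolute row sum of the covariance matrix is therefore at most $8d+d+2\rho d^2\le10d$, and so is its operator norm.

Split $\theta$ into discarded and retained coordinates. Bounding the bias by Cauchy–Schwarz,
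$$
\mathbb E(\hat\tau-\tau)^2\le\frac{d\|\theta_{\rm disc}\|^2+10d\|\theta_{\rm ret}\|^2}{n^2}\le\frac{20d}{n}. \qquad\blacksquare
$$

### A.2 The reduction

**Proof of Lemma 1.** *Choice of codes.* Introduce an indeterminate $F_{g,a}$ for each group and label. Consider all polynomials over $\mathbb F_p$ of the form
$$
\det\big(F_{g,a_{gh}}-F_{h,a'_{gh}}\big)_{g\in A',\,h\in B'}, \tag{5}
$$
where $A'\subseteq A$ and $B'\subseteq B$ have size $L+1$ and the labels $a_{gh},a'_{gh}$ are arbitrary. There are at most $P$ such polynomials, and for fixed $t$ each has a bounded number of monomials. Each indeterminate occurs in only one row or only one column, so (5) is affine in each indeterminate.

Substitute values for the indeterminates one at a time. A nonzero polynomial that is affine in the current indeterminate becomes zero for at most one value. Since $p>P$, some value keeps all the nonzero polynomials nonzero, and we find it by trying each. Let $f_g(a)$ be the values obtained. A polynomial (5) then vanishes at $f$ only if it is identically zero.

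*Decoding.* Let $M$ be as in the statement, and write
$$
M_{gh}=f_g(a_{gh})-f_h(a'_{gh}),\qquad (a_{gh},a'_{gh})\in\Phi_{x(g)x(h)} .
$$
All minors of $M$ of order $L+1$ vanish, so the corresponding polynomials (5) are identically zero. Setting the indeterminates of right groups to zero shows that the matrix $(F_{g,a_{gh}})_{g\in A,h\in B}$ has rank at most $L$ under every substitution.

Let $\Lambda_g=\{a_{gh}:h\in B\}$. As the values $F_{g,\cdot}$ vary, row $g$ of this matrix ranges over a subspace of dimension $|\Lambda_g|$. Different rows use different indeterminates. If $L+1$ groups had $|\Lambda_g|\ge L+1$, we could choose their rows one after another to be linearly independent, a contradiction. So at most $L$ left groups have $|\Lambda_g|>L$. The same argument for columns shows that at most $L$ right groups have $|\Lambda_h|>L$, where $\Lambda_h=\{a'_{gh}:g\in A\}$.

Each variable $x$ has $L+1$ groups on each side. It therefore has a left group $g_x$ and a right group $h_x$ whose lists have size at most $L$. Put $\Lambda(x)=\Lambda_{g_x}\cup\Lambda_{h_x}$. For any $x,x'$, the pair $(a_{g_xh_{x'}},a'_{g_xh_{x'}})$ lies in both $\Lambda(x)\times\Lambda(x')$ and $\Phi_{xx'}$. $\blacksquare$

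**Proof of Lemma 2.** Let $\chi$ satisfy $\Pi$, and write $\phi_g=f_g(\chi(x(g)))$. We describe the design in one copy, and run it independently in all copies.

*Selecting cells.* Draw $Z$ uniformly from $\mathbb F_p^{(t+1)\times(t+1)}$, and let $\mathbf e_0=(1,0,\dots,0)$. In each cluster select one cell, indexed by
$$
w_g(v)=Zv+\phi_g\mathbf e_0\quad(g\in A),\qquad
w_h(v')=Z^\top v'+\phi_h\mathbf e_0\quad(h\in B).
$$
Since $v_0=v'_0=1$,
$$
\langle w_g(v),v'\rangle-\langle w_h(v'),v\rangle=\phi_g-\phi_h\in S_{gh}. \tag{6}
$$
Thus no two selected units clash.

Distinct elements of $V$ are linearly independent. Within any one group, the selected cells are therefore uniform in their clusters and pairwise independent. Independently of $Z$, draw independent fair coins $\kappa_{g,v}\in\{0,1\}$, one for each cluster.

*Assignment for the direct effect.* Give each selected unit the coin of its cluster, and leave all other units untreated. Selected units are not adjacent. Hence $(u,\kappa_{g,v})$ is observed for every selected unit $u$ in cluster $(g,v)$.

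*Assignment for the global effect.* Give every primary unit the coin of its cluster. By (6), a hub is adjacent to the selected cell of at most one of its two clusters. If it is adjacent to the selected cell of its right cluster, give it that cluster's coin. Otherwise give it the coin of its left cluster.

Every neighbor of a selected unit now has that unit's treatment, so again $(u,\kappa_{g,v})$ is observed for every selected $u$ in $(g,v)$. Moreover, if both clusters of a hub $u$ have coin $s$, then $(u,s)$ is observed.

*Weights.* Use (1) with
$$
\omega_{(u,s)}=
\begin{cases}
2pq\cdot\mathbf 1\{u\text{ is selected and its cluster has coin }s\}, & u\text{ primary},\\
4\cdot\mathbf 1\{\text{both clusters of }u\text{ have coin }s\}, & u\text{ a hub}.
\end{cases}
$$
Every weight has mean one and vanishes unless its exposure is observed. The estimator is therefore unbiased.

*Variance from primary units.* Let $T_{g,v}$ be the sum of $\omega_e\theta_e$ over the exposures of cluster $(g,v)$. Subscripts on $\theta$ below denote restrictions. Each choice of cell and coin has probability $1/(2pq)$, so
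$$
\mathbb E\,T_{g,v}^2=2pq\sum_{w,s}\Big(\sum_{u\in(g,v,w)}\theta_{(u,s)}\Big)^2\le2pqK\,\|\theta_{g,v}\|^2 .
$$
By pairwise independence, $\operatorname{Var}\sum_vT_{g,v}\le2pqK\|\theta_g\|^2$ for each group $g$. Cauchy–Schwarz over the $2m$ groups gives
$$
\operatorname{Var}\sum_{g,v}T_{g,v}\le 2m\cdot2pqK\,\|\theta_{\rm prim}\|^2=4m^2p^2q\,\|\theta_{\rm prim}\|^2 .
$$

*Variance from hubs.* The contribution $T_u$ of a hub has $\mathbb E\,T_u^2=4(\theta_{(u,0)}^2+\theta_{(u,1)}^2)$. Two such contributions are independent unless the hubs share a cluster. Each hub shares a cluster with at most $2mp^2q$ hubs, itself included. Bounding each nonzero covariance by the average of the two variances,
$$
\operatorname{Var}\sum_uT_u\le8mp^2q\,\|\theta_{\rm hub}\|^2\le4m^2p^2q\,\|\theta_{\rm hub}\|^2 .
$$

Adding the primary and hub contributions costs a factor of at most two, and variances add across copies. Hence
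$$
\mathbb E(\hat\tau-\tau)^2\le\frac{8m^2p^2q\,\|\theta\|^2}{n^2}\le\frac{16m^2p^2q}{n}\le\frac{p^{t+3}}{n}. \qquad\blacksquare
$$

**Proof of Lemma 3.** (a) The $2m\ell$ sets $J_g$ are disjoint. Give each an independent uniform sign, let $\theta$ equal that sign on the set, and set all other outcomes to zero. These outcomes lie in $[-1,1]$.

Let $Y$ be the number of sets missed by the assignment. Condition on the random choices of the design and on the signs of the sets that are not missed. The data are then fixed, while $\tau$ has conditional variance $Yb^2/n^2$. By (3),
$$
R(G,\mathcal D)\ge\frac{b^2}{n^2}\,\mathbb EY\ge\frac{\mathbb EY}{9m^2\ell^2}.
$$
If $R(G,\mathcal D)\le1/(18m^2\ell)$, then $\mathbb EY\le\ell/2$. By Markov's inequality, $Y<\ell$ with probability at least $1/2$. In that event some copy has no missed set, so the assignment is complete. Finally, (3) gives $p^{2t}/n\le1/(2m^2p^2\ell)\le1/(18m^2\ell)$.

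(b) Work in a copy with no missed set. From each group $g$, choose a unit whose exposure in $J_g$ is observed, and let $(g,v_g,w_g)$ be its cell.

No chosen left unit clashes with a chosen right unit. For the direct effect, both are treated and have only untreated neighbors, so they are not adjacent. For the global effect, a shared hub would have to be both treated and untreated.

By (2), the matrix
$$
M_{gh}=\langle w_g,v_h\rangle-\langle w_h,v_g\rangle,\qquad g\in A,\ h\in B,
$$
has $M_{gh}\in S_{gh}$ for all $g,h$. It is a difference of two matrices of rank at most $t+1$, so its rank is at most $L$. Lemma 1 applies. $\blacksquare$

### A.3 Hardness

We use the following published results.

**Theorem A1.** *Fix an integer $r\ge1$, and consider distinguishing satisfiable constraint problems from those that are not $r$-list satisfiable.*

*(i) This problem is NP-hard (Barto & Kozik, 2022).*

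*(ii) It is $\mathrm W[1]$-hard when parameterized by $|X|$ (Guruswami et al., 2024). That is, $k$-clique on $N$ vertices reduces to it in time $O_k(N^{c})$, with $c$ independent of $k$ and $|X|$ bounded by a function of $k$.*

We always take $r=2L$. A prime within a factor of two of any required lower bound can be found by trial division. For fixed $t$ and $j$, the network $G$ is then constructed in time polynomial in $p$.

Given an efficient design, the *sampling test* constructs $G$, draws one assignment from $\mathcal D_G$, and accepts if it is complete. By Lemma 3, the test never accepts a problem that is not $2L$-list satisfiable. It accepts with probability at least $1/2$ whenever the risk of the design meets the bound in Lemma 3(a).

**Proof of Theorem 1.** Choose $\gamma'$ with $\max\{\gamma,1/2\}<\gamma'<1$ and $2\gamma'-1<\beta+\varepsilon/2$. Let
$$
j=\left\lceil\frac{2\gamma'-1}{1-\gamma'}\,t\right\rceil,
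$$
so that $t/(2t+j)\to1-\gamma'$ as $t\to\infty$. By (3), a sufficiently large constant $t$ gives
$$
\frac{p^{t+3}}{n}\le n^{-1+\frac{t+3}{2t+j}}\le n^{-\gamma},
\qquad
\frac{p^{2t}}{n}\ge n^{-1+\frac{2t}{2t+j+3}}\ge n^{-\beta-\varepsilon/2}. \tag{7}
$$
With $p\le2P$, the reduction runs in polynomial time.

(a) If $\Pi$ is satisfiable, Lemma 2 and (7) give $R^*(G)\le n^{-\gamma}$. If $\Pi$ is not $2L$-list satisfiable, Lemma 3 shows that every design has risk greater than $p^{2t}/n$. Hence $R^*(G)\ge n^{-\beta-\varepsilon}$. The claim follows from Theorem A1(i).

(b) Suppose that an efficient design has risk at most $Cn^{-\beta-\varepsilon}$ on $\mathcal N_\gamma$. Require in addition that $p$ exceed the constant $C^{2/\varepsilon}$, so that $C\le n^{\varepsilon/2}$. If $\Pi$ is satisfiable, then $G\in\mathcal N_\gamma$, and by (7) the design has risk at most $p^{2t}/n$. The sampling test therefore solves the problem of Theorem A1(i) in polynomial time with one-sided error, so $\mathrm{NP}=\mathrm{RP}$.

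The networks used are bipartite. Restricting outcomes to $[-1,1]$ preserves Lemma 2, and Lemma 3 was proved under that restriction. $\blacksquare$

**Proof of Corollary 1.** Each $S_{gh}$ is a proper subset of $\mathbb F_p$, because $p>|\Sigma|^2$.

For the global effect, hubs therefore exist. Each hub has degree $2qK=2mpq$, and each primary unit has degree at most $mpq$. For the direct effect, a unit clashes with at least $q$ cells in each of the $mq$ opposite clusters, and its copy has at most $p^{2t+3}$ units. In both cases,
$$
p^{2t}\le\Delta^\mu\le p^{2t+4}.
$$
For a sufficiently large constant $t$, it follows that $p^{t+3}\le\Delta^{\mu/2+\varepsilon}$ and $p^{2t}\ge\Delta^{\mu-\varepsilon/2}$. Taking $j\ge(2t+4)/\delta$ ensures $\Delta\le n^\delta$.

By Lemma 2, satisfiable problems now give networks in the stated class. A design with risk $C\Delta^{\mu-\varepsilon}/n$ on this class has risk at most $p^{2t}/n$ on those networks, once $p$ exceeds a constant. The sampling test again gives $\mathrm{NP}=\mathrm{RP}$. $\blacksquare$

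**Proof of Theorem 2.** Take $j=0$, and fix $t$ with $(t+3)/(2t)\le1-\gamma$. By Lemma 2 and (3), satisfiable problems give networks in $\mathcal N_\gamma$, for every prime $p>P$.

Suppose that an efficient design is uniformly consistent on $\mathcal N_\gamma$. Fix $k$, and apply Theorem A1(ii) to an instance of $k$-clique on $N$ vertices. Then $m\le m_k$ for some $m_k$ that does not depend on $N$. By consistency, there is a number $n_k$ such that the design has risk at most $1/(18m_k^2)$ on all networks in $\mathcal N_\gamma$ with at least $n_k$ units.

Choose a prime $p$ with $\max\{P,n_k\}<p\le2\max\{P,n_k\}$. Then $n\ge n_k$ and $\ell=1$, so the sampling test decides $k$-clique with one-sided error. Its running time is polynomial in $p$, and $p=O_k(N^{c'})$ with $c'$ independent of $k$. The total time is $O_k(N^{c''})$ with $c''$ independent of $k$, contradicting Assumption 2. $\blacksquare$
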